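# Exact Limits of Boundary Control of a Thermal Process with Thermoelectric Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reaction–diffusion process with non-negative heat sources is to be held at a positive equilibrium by two Peltier modules. Each module obeys its own heat equation, with constant parameters, an ideal heat sink and no contact resistance. It is shown that all net boundary heat loads with values in $[f^-,f^+]$ can be rejected if and only if, at each end,
$$f^+\le Q,\qquad \sqrt{Q-f^-}-\sqrt{Q-f^+}\le 2\sqrt Q,$$
where $Q$ is the steady cooling capacity. Necessity holds even if the current has no amplitude limit and the load is known in advance. Sufficiency is achieved, in the Filippov sense, by one decentralized adaptive relay. It uses module data and noise-free boundary temperatures, but no knowledge of the process or of the load range. The transient limit is also determined when the diffusivity is constant near the actuated end. The lowest junction temperature reachable with currents bounded by $\bar I$ is asymptotic to $2\pi/(wZ\log\bar I)$ as $\bar I\to\infty$, where $Z$ is the figure of merit and $w$ is an effusivity ratio.

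## 1 Introduction

Sliding-mode boundary control rejects matched disturbances in diffusion processes by means of a sufficiently large switching gain [1]. When no bound on the disturbance is known, the gain can be adapted [2]. Mayr, Pisano, Koch and Reichhartinger [3] extended this approach to uncertain reaction–diffusion processes and tested it on a beam driven by thermoelectric modules (TEMs). They obtain asymptotic stability with a gain that only increases (monodirectional adaptation). With a gain that can also decrease (bidirectional adaptation, following [4]), they obtain ultimate boundedness.

These theorems assume that any heat flux can be commanded. A TEM, however, pumps heat in proportion to its current and generates heat in proportion to the square of that current. In [3], a static model of the module is inverted through a square root. The root ceases to be real when too much cooling is requested, and this restriction is not part of the stability analysis. It is thus left open which disturbances the thermoelectric plant can reject, and whether an adaptive controller can reject them all.

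For a lumped thermoelectric model, linearization with state-dependent saturation gives sufficient stability conditions [5]. Time-optimal control of a distributed Peltier system is studied numerically in [6]. A static model cannot settle the question, because Peltier cooling acts at the junction immediately, whereas Joule heat arrives there by diffusion. A current pulse can therefore beat the steady cooling limit for a while [7], [8]. Landecker and Findlay [9] argued that steeply rising pulses could in principle approach absolute zero, and later studies compare particular pulse shapes [10]. No exact rejection criterion, and no sharp cooling bound valid for all waveforms, appears to be known for a module with internal conduction.

### 1.1 Contribution and paper structure

Both limits are determined here. Section 2 introduces the model, in which conduction inside each idealized module is retained.

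Section 3 characterizes the rejectable load ranges and gives an adaptive relay that rejects all of them (Theorem 1). The characterization contains a constraint that is absent from the static model and persists however fast the module is. The new adaptation is bidirectional and nevertheless exact. On plants where the new constraint can be active, it rejects a family of loads that no causal monodirectional relay can reject (Corollary 1).

Section 4 gives the sharp asymptotic law for the lowest transient temperature, assuming a diffusivity that is constant near the junction (Theorem 2). Section 5 concludes.

### 1.2 Notation

Indices $t,x,\xi,v$ denote partial derivatives, and $\partial_n$ is the outward derivative at the ends $x_0=0$, $x_1=1$ of the beam. Further, $a_+=\max\{a,0\}$, $\operatorname{Sign}$ is the sign function with $\operatorname{Sign}(0)=[-1,1]$, and $\|\cdot\|_\infty$ is the maximum norm on the beam. The letter $c$ denotes positive constants that may change from line to line. The index $i\in\{0,1\}$ is dropped when one end is considered.

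## 2 Problem formulation

Let $T(x,t)$ be the absolute temperature of the beam, whose heat capacity is normalized to one, and let $y_i=T(x_i,t)$. Let $\Theta_i(\xi,t)$ be the temperature in module $i$. For $x,\xi\in(0,1)$,
$$
\begin{aligned}
T_t&=[\theta(x)T_x]_x+\lambda(x)T+q(x),\\
C_i\Theta_{i,t}&=K_i\Theta_{i,\xi\xi}+R_iJ_i(t),\qquad \Theta_i(0,t)=y_i,\quad \Theta_i(1,t)=T_a,\\
\theta\partial_nT(x_i,t)+a_iy_i&=K_i\Theta_{i,\xi}(0,t)+\sigma_iI_i(t)y_i+\psi_i(t).
\end{aligned}\tag{1}
$$
The positive constants $C_i,K_i,R_i,\sigma_i$ are the heat capacity, thermal conductance, electrical resistance and Seebeck parameter of the module. The sink temperature is $T_a>0$.

An ordinary current $I_i$ has $J_i=I_i^2$. Setting $C_i=0$ then gives the module flux $K_i(T_a-y_i)+\sigma_iI_iy_i+\frac12R_iI_i^2$ used in [3]. In a sliding mode, $I_i$ and $J_i$ are the mean and the mean square of a rapidly switching current. An **admissible input** is therefore any measurable, locally bounded pair with $J_i\ge I_i^2$.

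**Assumption 1.** The function $\theta\in C^1[0,1]$ is positive, $\lambda,q\in L_\infty(0,1)$, $q\ge0$ and $a_i\ge0$. The disturbances $\psi_i$ are measurable, bounded and non-negative.

The conditions on $q$ and $\psi_i$ say that no heat is drawn from matter at absolute zero. The ambient contribution $a_iT_a$ is included in $\psi_i$. In the experiment of [3], $\lambda<0$ and $q=-\lambda T_a$. Here $\lambda$ may have either sign.

**Assumption 2.** The target $T_e$ is positive on $[0,1]$ and solves $(\theta T_e')'+\lambda T_e+q=0$.

Write $r_i=T_e(x_i)$ and $e_i=y_i-r_i$. If $\sup\lambda<\pi^2\min\theta$, for example, every pair $r_0,r_1>0$ defines such a target. The control goal is
$$\lim_{t\to\infty}\|T(\cdot,t)-T_e\|_\infty=0.\tag{2}$$
Define the **net load** $f_i$, which may have either sign, the optimal steady current $I_i^*$, and the **cooling capacity** $Q_i$ by
$$
\begin{gathered}
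f_i=\psi_i-b_i,\qquad b_i=\theta\partial_nT_e(x_i)+a_ir_i+K_i(r_i-T_a),\\
I_i^*=\frac{\sigma_ir_i}{R_i},\qquad Q_i=\frac{\sigma_i^2r_i^2}{2R_i}.
\end{gathered}\tag{3}
$$
Fix intervals with $-b_i\le f_i^-\le f_i^+$. Let $\mathcal F$ be the set of disturbances for which $f_i(t)\in[f_i^-,f_i^+]$ at both ends for all sufficiently large $t$.

The beam and the modules are joined into one interval $X$, with temperature $\mathbf T$. Let $\mathcal V=H_0^1(X)$, write $\phi_i$ for the restriction of $\phi$ to module $i$, and set
$$(u,\phi)=\int_0^1u\phi\,dx+\sum_iC_i\int_0^1u_i\phi_i\,d\xi,\qquad \|u\|^2=(u,u),$$
$$\mathfrak a(u,\phi)=\int_0^1(\theta u_x\phi_x-\lambda u\phi)\,dx+\sum_i\Big[K_i\int_0^1u_{i,\xi}\phi_{i,\xi}\,d\xi+a_iu(x_i)\phi(x_i)\Big].$$
System (1) means that, for all $\phi\in\mathcal V$,
$$(\mathbf T_t,\phi)+\mathfrak a(\mathbf T,\phi)=\int_0^1q\phi\,dx+\sum_i\Big[(\sigma_iI_iy_i+\psi_i)\phi(x_i)+R_iJ_i\int_0^1\phi_i\,d\xi\Big].\tag{4}$$
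Initial states are non-negative and belong to $T_a+\mathcal V$.

For $J=(J_0,J_1)$, let $\mathbf T^J$ equal $T_e$ on the beam and
$$r_i+(T_a-r_i)\xi+\frac{R_iJ_i}{2K_i}\xi(1-\xi)$$
on module $i$. It is a steady solution of (4) with $\sigma_iI_iy_i+\psi_i$ replaced by $b_i-\frac12R_iJ_i$.

## 3 Controller synthesis

The relay is applied directly to the current:
$$
\begin{aligned}
I_i&\in-M_i\operatorname{Sign}(e_i),\qquad J_i=M_i^2,\\
\dot M_i&=\gamma_i\,\frac{(\sigma_i/R_i)\,\hat y_i|e_i|-M_ie_i}{(M_i+I_i^*)^2},\qquad \hat y_i=\min\{y_i,r_i\}.
\end{aligned}\tag{5}
$$
The first line is the Filippov convexification of switching between $\pm M_i$. The parameters are chosen such that
$$M_i(0)>0,\qquad 0<\gamma_i<\frac{6K_i^2}{R_iC_i}\min\{1,T_a/r_i\}.\tag{6}$$
Neither the coefficients of the beam nor the loads appear in (5) or (6). The ratio $\sigma_i/R_i$ is also required by the inversion in [3]. The term $-M_ie_i$ resembles the $e$-modification of [11], but it keeps the sign of the error. The amplitude grows when the junction is too cold and moves towards $I_i^*$ when it is too hot.

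### 3.1 Well posedness of the closed-loop system

For a given admissible input, (4) is a linear parabolic problem with a unique global weak solution. Testing with its negative part shows that $\mathbf T\ge0$.

The analytic semigroup associated with $\mathfrak a$ maps $\mathcal V'$ into $H^{3/4}(X)$ with norm $O(t^{-7/8})$ as $t\to0$. Variation of constants and the singular Gronwall inequality [12, Section 7.1] then give two facts. The solution is continuous in space and time. If the inputs and $\|\mathbf T\|$ are bounded on $[0,\infty)$, then so is $\|\mathbf T\|_{H^{3/4}}$.

Put $d_i=(I_i^*-M_i)_+$. The numerator in (5) equals $(I_i^*-M_i)e_i$ for $e_i\ge0$, and it lies in $[0,(I_i^*+M_i)|e_i|]$ for $e_i<0$. Hence
$$M_i\ge\min\{M_i(0),I_i^*\},\qquad |\dot J_i|\le2\gamma_i|e_i|,\qquad \dot d_i\le-\frac{\gamma_i}{4I_i^{*2}}\,d_i\,(e_i)_+.\tag{7}$$
The error $z=\mathbf T-\mathbf T^{J(t)}$ satisfies
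$$\frac12\frac{d}{dt}\|z\|^2=-\mathfrak a(z,z)+\sum_i\Big[\big(\sigma_iI_iy_i+f_i+\tfrac12R_iJ_i\big)e_i-\frac{R_iC_i}{2K_i}\dot J_i\int_0^1\xi(1-\xi)z_i\,d\xi\Big].\tag{8}$$

To construct a closed-loop solution, replace $\operatorname{Sign}(e_i)$ by the unit saturation of $ne_i$, keeping $J_i=M_i^2$. The resulting problem is locally Lipschitz, and $I_iy_ie_i\le0$. By (7), (8) and the trace inequality,
$$\frac d{dt}\Big(\|z\|^2+\sum_iJ_i^2\Big)+c^{-1}\|z\|_{\mathcal V}^2\le c\Big(1+\|z\|^2+\sum_iJ_i^2\Big),$$
uniformly in $n$. The Aubin–Lions lemma gives a subsequence along which, on bounded time intervals, $e_i$ converges in $L_2$, $M_i$ uniformly and $I_i$ weakly-$*$. The limit satisfies $|I_i|\le M_i$ and $I_ie_i=-M_i|e_i|$, so it solves (4), (5).

The same estimate excludes finite escape time for any solution. All closed-loop statements below hold for every solution.

### 3.2 Main result

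Two lemmas are needed. The first is a form of Picone's identity.

**Lemma 1.** For all $z\in\mathcal V$,
$$\mathfrak a(z,z)-\sum_i\frac{b_i}{r_i}z(x_i)^2\ge\int_0^1\theta T_e^2\big[(z/T_e)_x\big]^2dx+\sum_iK_i\min\{1,T_a/r_i\}\,\|z_{i,\xi}\|_{L_2}^2.$$

*Proof.* On the beam, $z_x^2=T_e^2[(z/T_e)_x]^2+T_e'(z^2/T_e)_x$. Multiply by $\theta$ and integrate the last term by parts. The left-hand side of the claim becomes
$$\int_0^1\Big(\theta T_e^2[(z/T_e)_x]^2+\frac{qz^2}{T_e}\Big)dx+\sum_iK_i\Big[\|z_{i,\xi}\|_{L_2}^2-\Big(1-\frac{T_a}{r_i}\Big)z(x_i)^2\Big].$$
Now use $q\ge0$ and $\max|z_i|\le\|z_{i,\xi}\|_{L_2}$. ∎

The second lemma applies to arbitrary inputs. It follows the test-function approach to blow-up that goes back to Kaplan [13]. Fix one end $i$. Let $\phi(\xi,t)$ be defined on its module, with $\phi_t,\phi_{\xi\xi}$ continuous and $\phi(1,t)=0$, and put
$$g(t)=\phi(0,t),\qquad p(t)=\int_0^1\phi\,d\xi.$$
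Extend $\phi$ to the beam as $g(t)\chi(x)$, where $\theta\chi'$ is constant, $\chi(x_i)=1$ and $\chi(x_{1-i})=0$. Extend it by zero to the other module. Let $z^0=\mathbf T-\mathbf T^0$ and $m(t)=(z^0,\phi)$.

**Lemma 2.** Let the inputs be admissible, and let $\|T-T_e\|_\infty\le\varepsilon\le1$ for $t\ge t_0$. Then, for almost every $t\ge t_0$,
$$\dot m=fg+\sigma Iyg+RJp+\int_0^1z_i^0(C\phi_t+K\phi_{\xi\xi})\,d\xi+\mathcal E,\tag{9}$$
where $|\mathcal E|\le c\varepsilon(|g|+|\dot g|+|\phi_\xi(0,t)|)$ and $c$ depends only on the plant. If $p>0$, then
$$\sigma Iyg+RJp\ge-\frac Q2\,\frac{y^2}{r^2}\,\frac{g^2}{p}.\tag{10}$$
Moreover, $\sup_{t\ge t_0}\|\Theta_i(\cdot,t)\|_{L_1}<\infty$.

*Proof.* Insert $\phi$ into (4) and integrate by parts in the module. This gives (9) with
$$\mathcal E=K\phi_\xi(0,t)e-aeg+\int_0^1(\dot g+\lambda g)\chi z^0\,dx-g\,\theta\chi'\,(e_1-e_0).$$
Inequality (10) follows from $J\ge I^2$ by minimizing over $I$.

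For the last claim, let $t_1\ge t_0$ and choose
$$\phi=(\zeta(t)-\xi)_+^4,\qquad \zeta(t)=\sqrt{1-6K(t-t_1)/C},$$
until $\zeta$ reaches zero. Then
$$C\phi_t+K\phi_{\xi\xi}=12K(\zeta-\xi)_+^2\,\xi/\zeta\in[0,12K],\qquad g^2/p=5\zeta^3.$$
Since $z_i^0\ge-\max\{r,T_a\}$, it follows that $\dot m\ge-c$. As $m$ vanishes at the final time, $m(t_1)\le c$. Thus $\int_0^{1/2}\Theta_i(\xi,t_1)\,d\xi\le c$, uniformly in $t_1$.

Finally, $\Theta_i(\xi,t)-\Theta_i(1-\xi,t)$ solves the unforced heat equation with bounded boundary values. It is therefore bounded, which controls the other half of the module. ∎

**Theorem 1.** Consider system (1) under Assumptions 1 and 2. The following statements are equivalent.

1. **Solvability.** For each disturbance in $\mathcal F$, there are an initial state and admissible inputs for which (2) holds.
2. **Load condition.** For $i=0,1$,
$$f_i^+\le Q_i,\qquad \sqrt{Q_i-f_i^-}-\sqrt{Q_i-f_i^+}\le2\sqrt{Q_i}.\tag{11}$$
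3. **Fixed relay.** There are constant amplitudes $M_i$ for which the relay in (5) achieves (2) exponentially, for all initial states and all disturbances in $\mathcal F$.
4. **Adaptive relay.** Every controller (5), (6) achieves (2) with bounded $M_i$, for all initial states and all disturbances in $\mathcal F$.

If (11) fails, there are $\varepsilon_0>0$ and a smooth periodic (possibly constant) disturbance in $\mathcal F$ such that
$$\limsup_{t\to\infty}\|T(\cdot,t)-T_e\|_\infty\ge\varepsilon_0$$
for every initial state and all admissible inputs.

*Proof.* Each of statements 3 and 4 implies statement 1. It remains to derive both from (11) and to prove the final assertion.

Write $\beta(f)=\sqrt{1-f/Q}$. For $f\le Q$ and $M\ge0$, completing the square gives
$$\big|f+\tfrac12RM^2\big|\le\sigma rM\quad\Longleftrightarrow\quad|\beta(f)-1|\le M/I^*\le\beta(f)+1.\tag{12}$$

#### Sufficiency

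Assume (11), so that $\beta(f^-)-\beta(f^+)\le2$. Then $\bar M=I^*(1+\beta(f^+))$ satisfies (12) for every $f\in[f^-,f^+]$. Consider times at which both loads lie in their intervals. The quantity $\bar f=f+\frac12R\bar M^2$ then obeys
$$|\bar f|\le\sigma r\bar M,\qquad \bar f\ge-b.\tag{13}$$
Take the Lyapunov function
$$V=\tfrac12\|z\|^2+\sum_iP_i(M_i),\qquad P(M)=\frac{R}{2\gamma}\int_{\bar M}^M\frac{(u+I^*)^2(u^2-\bar M^2)}{u}\,du.$$
Here $P\ge0$, and $P(M)\to\infty$ as $M\to\infty$. Since $(M^2-\bar M^2)/(2M)\le M-\bar M$, law (5) gives
$$\dot P\le\sigma\hat y|e|(M-\bar M)-\tfrac12Re(M^2-\bar M^2).$$
Using $y=\hat y+e_+$, the contribution of one junction to $\dot V$ is
$$N:=-\sigma My|e|+\big(f+\tfrac12RM^2\big)e+\dot P\le-\sigma Me_+^2-\sigma\bar M\hat y|e|+\bar fe.$$

If $e<0$, then $\hat y=y\ge0$, and (13) yields
$$N\le\frac{\bar f}{r}y|e|-\bar f|e|=-\frac{\bar f}{r}e^2\le\frac br e^2.$$
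If $e\ge0$, then $N\le-\sigma Me^2\le\sigma(d-I^*)e^2$. Also $-\sigma I^*=-2Q/r\le b/r$, because $-b\le f^+\le Q$. In both cases,
$$N\le\frac br e^2+\sigma d\,e_+^2.$$

By (7), the term containing $\dot J_i$ in (8) has absolute value at most $\frac{\gamma_iR_iC_i}{6K_i}\|z_{i,\xi}\|_{L_2}^2$. Condition (6) allows Lemma 1 to absorb it strictly. The remaining terms of Lemma 1 control $\|z\|_{\mathcal V}^2$, so
$$\dot V\le-c^{-1}\|z\|_{\mathcal V}^2+\sum_i\sigma_id_i(e_i)_+^2.\tag{14}$$

The trace inequality $e^2\le c\|z\|\|z\|_{\mathcal V}$ and Young's inequality give, for every $\delta>0$,
$$e_+^2\le c\,(e_+\|z\|)^{2/3}\|z\|_{\mathcal V}^{2/3}\le\delta\|z\|_{\mathcal V}^2+c_\delta\,e_+\|z\|.$$
Since $d_i\le I_i^*$, it follows that
$$\dot V\le-c^{-1}\|z\|_{\mathcal V}^2+c\,(1+V)\sum_id_i(e_i)_+.$$
By (7), $d_i(e_i)_+$ is integrable on $[0,\infty)$. Gronwall's inequality shows that $V$ is bounded and that $\|z\|_{\mathcal V}^2$ is integrable. In particular, the amplitudes are bounded.

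By (8), the derivative of $\|z\|^2$ is now bounded above. A non-negative integrable function with this property tends to zero. Interpolation with the $H^{3/4}$ bound of Section 3.1 gives (2), which proves statement 4.

For constant amplitudes $M_i=\bar M_i$, the same computation applies with $P_i=\dot J_i=d_i=0$. Then (14) and interpolation give exponential convergence, which proves statement 3.

#### Necessity of the first inequality

Suppose that (11) fails at one end. At the other end, take any constant load in its interval. Suppose that a solution satisfies the hypothesis of Lemma 2. It will be shown that $\varepsilon$ has a positive lower bound independent of the solution.

If $f^+>Q$, take $f\equiv f^+$ and $\phi=1-\xi$. Then (9) and (10) give $\dot m\ge f^+-Q-c\varepsilon$. Since $m$ is bounded by Lemma 2, $\varepsilon\ge(f^+-Q)/c$.

#### Necessity of the second inequality

Now let $f^+\le Q$ and $\mu:=\beta(f^-)-1>1+\beta(f^+)$. The step from $f^-$ to $f^+$ at $t=0$ can be written as
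$$f_s(t)=2Q\mu\operatorname{sign}(t)-Q\mu^2+\eta\,\mathbf 1_{t>0},\qquad \eta=Q\big[(\mu-1)^2-\beta(f^+)^2\big]>0.$$
A test function adapted to this step is constructed next.

Since $\mu>1$, there is $k>0$ with $k\coth(k/2)=2\mu$. For $0\le\xi\le\frac12$ and $t\ge0$, set
$$U(\xi,t)=e^{-Kk^2t/C}\sinh\big(k(\tfrac12-\xi)\big).$$
Continue $U$ to $t<0$ as the solution of
$$CU_t+KU_{\xi\xi}=0,\qquad U(\tfrac12,t)=0,\qquad U_\xi(0,t)=2\mu U(0,t).$$
In reversed time, this is a heat equation with a dissipative Robin condition. Thus $U$ is positive for $\xi<\frac12$, solves the differential equation on both sides of $t=0$, and decays exponentially as $|t|\to\infty$.

Put $p_s=U(0,\cdot)$ and $g_s=-U_\xi(0,\cdot)=2\mu\operatorname{sign}(t)\,p_s$. The function $\int_{\mathbb R}U\,dt$ is affine in $\xi$ and vanishes at $\frac12$, so $\int g_s=2\int p_s$. Consequently,
$$\int_{\mathbb R}\big(f_sg_s-2Q\mu^2p_s\big)\,dt=\eta\int_0^\infty g_s\,dt>0.\tag{15}$$

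Convolve $U,g_s,p_s$ in time with a narrow non-negative mollifier, and call the results $\tilde U,g,p$. Then $|g|\le2\mu p$, and the integral in (15) remains positive. Let $\phi$ be the bounded solution on $(0,1)\times\mathbb R$ of
$$C\phi_t+K\phi_{\xi\xi}=0,\qquad\phi(0,t)=g(t),\qquad\phi(1,t)=0.$$
By Duhamel's formula, $\phi$ is smooth and decays exponentially with its derivatives as $|t|\to\infty$.

Both $\phi(\xi,t)+\phi(1-\xi,t)$ and $-\tilde U_\xi$ are bounded solutions on $(0,\frac12)\times\mathbb R$. Both have the value $g$ at $0$ and zero slope at $\frac12$, so they coincide. Hence $\int_0^1\phi\,d\xi=\tilde U(0,t)=p$, in agreement with the notation of Lemma 2.

Since $g$ is integrable, there is a smooth load $f$ of large period $\Pi$, with values in $[f^-,f^+]$, for which $\int|f-f_s||g|$ is so small that
$$D:=\int_{\mathbb R}\big(fg-2Q\mu^2p\big)\,dt>0.$$
Apply (9) and (10) to $\phi(\cdot,t-n\Pi)$, use $g^2/p\le4\mu^2p$, and integrate over $(t_0,\infty)$. The $L_1$ bound in Lemma 2 gives $m(\infty)=0$, and $m(t_0)\to0$ as $n\to\infty$. Therefore $0\ge D-c\varepsilon$, where $c$ depends only on the plant, the target and $\phi$. This completes the proof. ∎

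**Remark 1.** The second inequality in (11) has a physical explanation. Heating the junction against a cold load stores Joule heat in the module. If the load then reverses, this heat has to be pumped away, which produces still more heat.

Given the first inequality, the second can fail only if $f^+-f^->4Q$. It does not contain $C$. Yet it is absent for $C=0$, where a root of $\sigma rI+\frac12RI^2+f=0$ holds the equilibrium under every load $f\le Q$.

**Corollary 1.** Let $-b_0\le f^-<f^+\le Q_0$ violate the second inequality in (11), and let $f_1\le Q_1$ be constant. Consider the loads $f_0$ that either equal $f^-$ forever or step once from $f^-$ to $f^+$. Controller (5), (6) achieves (2) for all of them. No causal relay with nondecreasing amplitude $M_0$ does so.

*Proof.* Each load is eventually constant, so the first claim follows from Theorem 1 with one-point intervals.

Suppose that a nondecreasing amplitude achieves (2) under an eventually constant load $f$. Lemma 2 with $\phi=1-\xi$ gives
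$$\dot m=f+\tfrac12RM^2+\sigma Iy+o(1),$$
where $|I|\le M$ and $m$ is bounded. Thus $\lim M$ is finite and satisfies (12).

Under the constant load $f^-$, the amplitude therefore exceeds $I^*(1+\beta(f^+))$ at some finite time. Let the step occur at that time. By causality and monotonicity, the limiting amplitude violates (12) for $f^+$. ∎

## 4 Transient cooling limit

Fix an initial state, a disturbance and a time $t_*>0$. Let $y_{\min}(\bar I)$ be the infimum of $y_0(t_*)$ over admissible inputs with $|I_0|\le\bar I$. The index $0$ is dropped, and
$$Z=\frac{\sigma^2}{RK},\qquad E=\sqrt{CK}+\sqrt{\theta(0)},\qquad w=\frac{\sqrt{CK}}{E}.$$

**Theorem 2.** Let Assumption 1 hold, and let $\theta$ be constant near $x=0$. Then
$$\lim_{\bar I\to\infty}y_{\min}(\bar I)\log\bar I=\frac{2\pi}{wZ}.$$
The limit is the same if only ordinary currents are allowed.

In this idealized model there is thus no positive temperature floor, but the required peak current grows exponentially in the reciprocal temperature. The proof occupies the rest of the section.

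### 4.1 Local coordinates

Put $v=\xi\sqrt{C/K}$ in the module and $v=-x/\sqrt{\theta(0)}$ in the beam. Let $d\omega=w\,dv$ for $v>0$ and $d\omega=(1-w)\,dv$ for $v<0$. For a small fixed $\ell>0$ and $\varphi\in H_0^1(-\ell,\ell)$, equation (4) becomes
$$\int(\mathbf T_t\varphi+\mathbf T_v\varphi_v)\,d\omega=\frac{RJ}{C}\int_{v>0}\varphi\,d\omega+\int_{v<0}(\lambda T+q)\varphi\,d\omega+\frac{(\sigma I-a)y+\psi}{E}\varphi(0).\tag{16}$$
Define
$$\iota=\sqrt{R/C}\,|I|,\qquad\alpha=w\sqrt{Z/\pi},\qquad\kappa=\frac{\alpha^2}{4w},\qquad L=\log\bar I.$$
Then $RJ/C\ge\iota^2$ and $\sigma|I|/E=\sqrt\pi\,\alpha\iota$. The claimed limit is $1/(2\kappa)$.

Finally, set $s=t_*-t$, $j=\iota\sqrt s$ and $G=(\pi s)^{-1/2}e^{-v^2/(4s)}$. The kernel satisfies $G_t+G_{vv}=0$, $G_v(0,t)=0$ and $\int_0^\infty G\,dv=\int G\,d\omega=1$.

### 4.2 Lower bound for all inputs

The argument adapts Nash's Gaussian average of the logarithm [14]. All constants are independent of the inputs and of $L$.

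#### Entropy inequality

Let $s_0=L^{-3/2}$, $t_0=t_*-s_0$ and $\Lambda=\|\lambda\|_{L_\infty}$. For $t\in[t_0,t_*]$, put
$$u=e^{\Lambda(t-t_0)}\mathbf T+\frac{v^2+2(t-t_0)+s_0}{\ell^2}.$$
Then $u\ge s_0/\ell^2$, and $u>1$ near $v=\pm\ell$. By (16), for $\varphi\ge0$,
$$\int(u_t\varphi+u_v\varphi_v)\,d\omega\ge\iota^2\int_{v>0}\varphi\,d\omega-\Big(\sqrt\pi\,\alpha\iota+\frac aE\Big)u(0,t)\varphi(0).\tag{17}$$

Let $\Psi(u)=\log u-u$ for $u\le1$ and $\Psi(u)=-1$ for $u\ge1$. This function satisfies
$$\Psi\le\log u,\qquad0\le u\Psi'\le1,\qquad-\Psi''\ge(\Psi')^2,\qquad\Psi'\ge e^{-\Psi}-3.$$
Put $h=\Psi(u)$, extended by $-1$ for $|v|\ge\ell$, and define
$$S=\int hG\,d\omega-\frac{2a\sqrt s}{E\sqrt\pi},\qquad F=s\int h_v^2G\,d\omega,$$
$$A=\int_0^\infty hG\,dv,\qquad H=\int_0^\ell\Psi'(u)G\,dv.$$
From now on, a prime on a function of time denotes differentiation in $\tau=\log(s_0/s)$. Testing (17) with $\Psi'(u)G$ and using Jensen's inequality gives
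$$S'\ge F+wHj^2-\alpha j,\qquad H\ge(e^{-A}-3)_+.\tag{18}$$

The bound $\int_v^\infty G\le\sqrt{\pi s}\,G(v,t)$ for $v\ge0$ implies $\int|h-h(0,t)|G\,d\omega\le\sqrt{\pi F}$. With $B=\min_{\sqrt s\le v\le2\sqrt s}h$, it follows that
$$\max\{A,B\}\le S+c\sqrt F+c\sqrt{s_0}.\tag{19}$$

Fix $0<\delta<\min\{1/6,1/(2\kappa)\}$ and take $L$ large. Let $\tau_0$ be the last $\tau\in[0,2L]$ at which $A\ge\log\delta$, with $\tau_0=0$ if there is none. Minimizing (18) over $j$ gives
$$S'\ge F-\frac{\kappa e^A}{1-3\delta}\ge F-2\kappa\delta\qquad(\tau_0<\tau<2L).\tag{20}$$
At later times the current bound gives
$$S'\ge F-cL^{-3/4}e^{-(\tau-2L)/2}\qquad(\tau>2L).\tag{21}$$
In particular, $S'\ge F-1$ for almost all $\tau>\tau_0$.

#### A starting bound

It is first shown that
$$B\ge\log(c_\delta\sqrt{s_0})\qquad\text{on }[\tau_0+1,\tau_0+2].\tag{22}$$

Suppose that $\tau_0=0$. Compare $\Theta$ with the heat solution that has zero initial value and boundary values $0$ and $T_a$. This gives $\Theta\ge c\xi$ for $t\ge t_*/2$, and (22) follows.

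Otherwise $A(\tau_0)\ge\log\delta$. Write $s_1=s(\tau_0)$. Since $h<0$, Markov's inequality shows that $h\ge2\log\delta$ on a subset of $v>0$ of $G\,dv$-measure at least $\frac12$. For an absolute constant $n\ge2$, a part of this set of length at least $\sqrt{s_1}/4$ lies in $[\sqrt{s_1}/n,\,n\sqrt{s_1}]$. There $u\ge\delta^2$, and hence $\Theta\ge\delta^2/4$ for large $L$.

Compare with the Dirichlet heat equation on $(0,2n\sqrt{s_1})$. Positivity and scaling of its kernel give $\Theta\ge c\delta^2$ for $\sqrt s\le v\le2\sqrt s$ and $\tau\in[\tau_0+1,\tau_0+2]$. This proves (22).

By (19) and (22), the function $W=\log(c_\delta\sqrt{s_0})-1-S$ satisfies $W\le c\sqrt F$ on this interval. Therefore $W'\le1-c^{-2}W_+^2$. This Riccati inequality gives $W(\tau_0+2)\le c$, whatever the value of $W(\tau_0+1)$. Thus
$$e^{-S(\tau_0+2)}\le c_\delta L^{3/4}.\tag{23}$$

#### The sharp rate

Consider $\tau\in(\tau_0,2L)$. If $F\ge2\kappa\delta$, then $S'\ge0$ by (20). Otherwise, (19) gives $A\le S+c\sqrt\delta$. In both cases,
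$$(e^{-S})'\le\kappa_\delta:=\frac{\kappa\,e^{c\sqrt\delta}}{1-3\delta}.$$
After $\tau=2L$, the function $S$ decreases by at most $cL^{-3/4}$, by (21). Together with (23), this yields
$$e^{-S(\infty)}\le(2\kappa_\delta+o(1))L.$$
By continuity, $S(\infty)=\Psi(u(0,t_*))\le\log u(0,t_*)$, where $u(0,t_*)=e^{\Lambda s_0}y(t_*)+3s_0/\ell^2$. Since $Ls_0\to0$, it follows that $\liminf Ly_{\min}\ge1/(2\kappa_\delta)$. Letting $\delta\to0$ proves the lower bound.

### 4.3 A pulse attaining the bound

A steeply rising pulse is used, in the spirit of [9]. Redefine $s_0=L^{-4}$, $t_0=t_*-s_0$ and $\tau=1+\log(s_0/s)$, and put $\tau_1=2L-5\log L$. Apply the ordinary current
$$I=-\sqrt{\frac CR}\,\frac{2}{\alpha\tau\sqrt s}\qquad(1\le\tau\le\tau_1).\tag{24}$$
The current is zero at all other times and in the other module. Then $|I|\le\bar I$ for large $L$, $j=2/(\alpha\tau)$ during the pulse, and $\int\iota^2dt\le4/\alpha^2$.

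By comparison, $\mathbf T$ exceeds the zero-current solution by at most $e^{\Lambda t}\int_0^t\iota^2$. Hence $\mathbf T\le\bar T$ on $[0,t_*]$, with $\bar T$ independent of $L$.

Let $\bar u\ge0$ be the bounded solution of (16) on the whole line, with current (24), $\lambda=q=a=\psi=0$ and $\bar u(\cdot,t_0)=\bar T$. On $(-\ell,\ell)$, the difference $\mathbf T-\bar u$ solves a heat equation with an absorbing junction and with bounded sources in the bulk and at the junction. It is non-positive at $t_0$ and at most $\bar T$ at $\pm\ell$. It therefore lies below the supersolution
$$c\Big(v^2+3(t-t_0)+\sqrt{s_0}\,e^{(t-t_0)/s_0-|v|/\sqrt{s_0}}\Big).$$
Thus $y(t_*)\le Y(t_*)+cL^{-2}$, where $Y=\bar u(0,\cdot)$. Testing with Gaussian kernels gives
$$Y(t)=\bar T+w\int_{t_0}^t\iota^2\,dt'-\alpha\int_{t_0}^t\frac{\iota(t')Y(t')}{\sqrt{t-t'}}\,dt'.$$

Regard $Y$ as a function of $\tau$, and set
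$$\rho(\tau)=\bar T+\int_1^\tau(wj^2-\alpha jY)\,d\tau'.$$
Then $Y(t_*)=\rho(\tau_1)$, and for $1\le\tau\le\tau_1$,
$$0\le\rho-Y=\int_1^\tau\frac{2Y(\tau')}{\tau'}\Big[\big(1-e^{-(\tau-\tau')}\big)^{-1/2}-1\Big]d\tau',\tag{25}$$
$$(\tau^2\rho)'=\frac1\kappa+2\tau(\rho-Y).\tag{26}$$

The kernel in (25) is integrable and decays exponentially. Since $0\le Y\le\rho\le\bar T+1/\kappa$, equation (25) gives $\rho-Y\le c/\tau$. Then (26) gives $\rho\le c/\tau$. A second use of (25) gives $\rho-Y\le c/\tau^2$, and (26) now yields
$$\tau^2\rho(\tau)\le\bar T+\tau/\kappa+c\log\tau.$$
Since $\tau_1\sim2L$, it follows that $\limsup Ly_{\min}\le1/(2\kappa)$. This proves Theorem 2. ∎

## 5 Conclusions

For Peltier modules with internal conduction, the load ranges that can be rejected are exactly those satisfying (11). Advance knowledge of the load and unlimited current do not enlarge this set, and one bidirectional adaptive relay attains all of it. An overestimated relay amplitude destroys regulation in this setting, so a gain that can decrease may be necessary for exact convergence. For a beam that is homogeneous near the junction, the lowest transient temperature follows an inverse-logarithmic law with an explicit constant.

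The results are theoretical and concern ideal switching, exact measurements, constant module parameters and ideal sinks. Contact resistance and temperature-dependent material properties will modify both limits, particularly at the large currents of Theorem 2. Determining those corrections, and testing (5) on a rig such as that of [3], are natural next steps.

## References

[1] A. Pisano and Y. Orlov, "Boundary second-order sliding-mode control of an uncertain heat process with unbounded matched perturbation," *Automatica*, vol. 48, 2012.

[2] P. Mayr, Y. Orlov, A. Pisano, S. Koch, and M. Reichhartinger, "Adaptive sliding mode boundary control of a perturbed diffusion process," *Int. J. Robust Nonlinear Control*, vol. 34, pp. 10055–10067, 2024.

[3] P. Mayr, A. Pisano, S. Koch, and M. Reichhartinger, "Robust adaptive boundary control of a thermal process with thermoelectric actuators: Theory and experimental validation," arXiv:2510.09169, 2025.

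[4] S. Roy, S. Baldi, and L. M. Fridman, "On adaptive sliding mode control without a priori bounded uncertainty," *Automatica*, vol. 111, 108650, 2020.

[5] R. van der Weijst et al., "IO linearization, stability, and control of an input non-affine thermoelectric system," in *Proc. American Control Conference*, 2016.

[6] A. Gavrikov and G. Kostin, "Time optimization of constrained control for a thermoelectric solid system with a Peltier element," arXiv:2206.06745, 2022.

[7] L. S. Stil'bans and N. A. Fedorovich, *Sov. Phys. Tech. Phys.*, vol. 3, p. 460, 1958.

[8] G. J. Snyder, J.-P. Fleurial, T. Caillat, R. Yang, and G. Chen, "Supercooling of Peltier cooler using a current pulse," *J. Appl. Phys.*, vol. 92, 2002.

[9] K. Landecker and A. W. Findlay, "Study of the fast transient behaviour of Peltier junctions," *Solid-State Electronics*, vol. 3, 1961.

[10] T. Thonhauser, G. D. Mahan, L. Zikatanov, and J. Roe, "Improved supercooling in transient thermoelectrics," *Appl. Phys. Lett.*, vol. 85, 2004.

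[11] K. S. Narendra and A. M. Annaswamy, "A new adaptive law for robust adaptation without persistent excitation," *IEEE Trans. Autom. Control*, vol. 32, 1987.

[12] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*. Springer, 1981.

[13] S. Kaplan, "On the growth of solutions of quasi-linear parabolic equations," *Comm. Pure Appl. Math.*, vol. 16, 1963.

[14] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.
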